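# What Reliable Parity Bits Can Gain Over BSC: An ML Guarantee for Linear Codes and a Ceiling for Gallager A

Claude

*Autonomous unpublished manuscript*

**Abstract**—Unequal data protection (UDP) sends parity bits over a better channel than message bits. Dabak et al. computed its threshold gain on the binary symmetric channel (BSC) for regular low-density parity-check (LDPC) codes in which all checks contain equally many parity bits. We remove this restriction for two decoders.

Under maximum-likelihood (ML) decoding, consider any sequence of binary linear codes with rate $R>0$ and threshold $p^*>0$. We choose parity bits such that, once they are noiseless, the threshold $q^*$ of the message bits satisfies $h(q^*)\ge\min\{1,h(p^*)/(1-h(p^*))\}$, where $h$ is the binary entropy function. This bound is attained for every feasible pair $(R,p^*)$. If $R>1/2$ and shortening cannot raise the rate, then $Rh(q^*)\ge h(p^*)$, with strict inequality for LDPC codes.

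Under Gallager A density evolution, we prove a converse for arbitrary bit reliabilities. For an explicit range of degrees, it shows that the doping threshold of Dabak et al. is optimal over all placements of the parity bits and all bounded-degree graphs with the same column weight and design rate.

## I. Introduction

LDPC codes [2] are usually analyzed with all bits equally reliable. In storage and communication systems, however, a designer can often protect some bits more than others. In UDP, the parity bits see a smaller crossover probability than the message bits. In doping, the parity bits are known to the decoder.

Dabak, Tiryaki, Calderbank, and Hareedy [1] measured the value of this idea by the largest average crossover probability that can be decoded. Using density evolution (DE), they found gains of up to 42.7% under belief propagation (BP), and exact doping thresholds under Gallager A. Their analysis concerns $(d_v,d_c)$-regular codes in which every check node (CN) is adjacent to exactly $d_v$ reliable variable nodes (VNs). Two questions motivate this paper. Does a code without that structure also benefit from reliable parity bits? Can another graph, or another placement of those bits, gain more?

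Earlier work bounds the rate of LDPC codes over parallel channels [5] and optimizes bit mappings for particular ensembles [6]. For Gallager A, the closest result is the stability condition of Bazzi, Richardson, and Urbanke for standard ensembles [4]. The principle that regular graphs are extremal for such conditions appears in the irregular Moore bound [7] and in the threshold of graphic codes [8].

For ML decoding, the closest result is that the BSC is the least capable binary-input symmetric channel of a given capacity [9], [10]; see [11], [12] for related comparisons. This handles a set of doped bits drawn independently at random, but such a set need not be a set of parity bits. In an LDPC code it misses a constant fraction of the checks, whereas the parity bits meet every check. We bridge this difference with the swap rounding of Chekuri, Vondrák, and Zenklusen [13].

We make three contributions. First, we prove a Gallager A converse for all graphs with VN degrees at least two. It shows that the DE doping threshold of [1] cannot be improved at the same column weight and design rate when, for example, $d_v=5$ and $7\le d_c\le22$. Second, we show that every binary linear code has parity bits whose protection pays for a specified increase in message noise under ML decoding. The resulting threshold bound is best possible. Third, we show that bounded check weights make the bound strict at rates above $1/2$. If shortening cannot raise the rate, as for random regular codes with $d_v\geq 3$, doping then strictly reduces the gap to capacity.

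Section II fixes the setup. Section III treats the Gallager A decoder, and Section IV treats the ML decoder. These two sections can be read independently. Section V concludes.

## II. Preliminaries

### A. UDP Setup

Let $\mathcal C$ be a binary linear code of length $n$, dimension $k\ge1$, and rate $R=k/n$. An *information set* $I$ is a set of $k$ positions that determine the codeword. The positions in $I$ are the message bits, and the others are the parity bits. Choosing $I$ does not change the code.

Bit $i$ is sent over an independent BSC with crossover probability $p_i\le1/2$. We write $p_{\rm avg}=\frac1n\sum_ip_i$ and consider three setups:

- **Uniform:** all $p_i$ equal $p$.
- **UDP:** message bits see $p$ and parity bits see $\bar p\le p$.
- **Doping:** message bits see $q$ and parity bits are noiseless.

### B. BSC - Gallager A Decoder

Consider a Tanner graph with $m$ CNs and $n$ VNs, where VN $i$ has degree $d_i\ge2$. VNs with $p_i=0$ are known to the decoder, so their edges are deleted. On the remaining edges, DE starts from $x_{ic}^{(0)}=p_i$ and reads

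$$y_{ci}^{(l)}=\frac12\Big[1-\prod_{j\in c\setminus\{i\}}\big(1-2x_{jc}^{(l)}\big)\Big],\tag{1}$$

$$x_{ic}^{(l+1)}=p_i\Big[1-\prod_{c'\ne c}\big(1-y_{c'i}^{(l)}\big)\Big]+(1-p_i)\prod_{c'\ne c}y_{c'i}^{(l)},\tag{2}$$

where $c'$ ranges over the CNs adjacent to $i$. These are the message error probabilities on the computation tree, and they stay in $[0,1/2]$.

Put $\xi_l=\frac1n\sum_{i,c}x_{ic}^{(l)}$. A sequence of graphs *decodes* if $\inf_l\xi_l\to0$ along the sequence. This includes the convergence criterion of [1], and it also covers protograph and spatially coupled designs.

### C. BSC - ML Decoder

Let $X$ be a uniform codeword and $Y$ the received word. Entropies are in bits. We write $H_{\rm UNF}(p)$ and $H_{\rm Dop}(I,q)$ for $H(X|Y)$ in the uniform and doping setups. The ML block error probability is at most $H(X|Y)$, because a distribution with largest mass $1-e$ has entropy at least $-\log_2(1-e)\ge e$.

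For a sequence of codes, $p^*$ is the supremum of the $p\le 1/2$ for which the uniform block error probability tends to zero. Given information sets, $q^*$ is defined in the same way for doping. When the rates tend to $R$, the threshold gain in the sense of [1] is $Rq^*/p^*-1$.

Let $\mathcal C_S$ be the subcode supported on a set $S$. The *peak rate*

$$\rho(\mathcal C)=\max_{S\ne\emptyset}\frac{\dim\mathcal C_S}{|S|}$$

is the largest rate obtainable by shortening. Clearly $R\le\rho(\mathcal C)\le1$.

## III. BSC - Gallager A Decoder

We show that each noisy bit consumes a definite share of the checks. We then use this to find the limit of UDP and doping.

### A Converse for All Graphs

Define the increasing concave function

$$\varphi_d(p)=\frac{d(d-1)p}{1+(d-1)p},\qquad p\ge0.$$

**Theorem 1.** *Suppose all VN degrees are at least $2$ and all node degrees are at most $M$. For all crossover probabilities $p_i\in[0,1/2]$ and every iteration $l$,*

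$$\frac1n\sum_{i=1}^n\varphi_{d_i}(p_i)\le\frac mn+M^2\xi_l.\tag{3}$$

*Proof.* Let $\Phi$ be the map (1)–(2) with the last term of (2) omitted. It is nondecreasing on vectors with entries in $[0,1/2]$, and $\Phi(u)_{ic}\le p_i$.

Take $\eta>0$ smaller than every nonzero $p_i$. Define $u^{(0)}=x^{(0)}$ and $u^{(t+1)}=\max\{\Phi(u^{(t)}),\eta\}$ entrywise. By induction this sequence is nonincreasing. Hence $u=u^{(l)}$ is positive and satisfies $u\ge\Phi(u)$. As $\eta\to0$, it converges to $\Phi^l(x^{(0)})\le x^{(l)}$.

On each remaining edge, define

$$s_{ci}=\sum_{j\in c\setminus\{i\}}u_{jc},\qquad \omega_{ic}=\frac{u_{ic}}{u_{ic}+s_{ci}}.$$

The shares $\omega_{ic}$ sum to one at each CN that still has an edge. Therefore

$$\sum_{i,c}\omega_{ic}\le m.\tag{4}$$

Fix a noisy VN $i$, and put $S_i=\sum_cs_{ci}$ and $p'=p_i\max\{1-S_i,0\}$. Among independent errors with total probability $\sigma$, exactly one occurs with probability at least $\sigma(1-\sigma)$. Exactly one error among the inputs to the CNs $c'\ne c$ makes one of their messages to $i$ wrong. Taking $\sigma=S_i-s_{ci}$ gives

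$$u_{ic}\ge\Phi(u)_{ic}\ge p'(S_i-s_{ci}).$$

Suppose $S_i>0$ and $p'>0$, and let $t_c=s_{ci}/S_i$. Then

$$\omega_{ic}\ge\frac{p'(1-t_c)}{p'+(1-p')t_c}.$$

The right side is convex in $t_c$, and the $t_c$ have average $1/d_i$. Jensen's inequality gives $\sum_c\omega_{ic}\ge\varphi_{d_i}(p')$. This also holds if $S_i=0$, when all shares equal one, and if $p'=0$.

By concavity, $\varphi_{d_i}(p')\ge(1-S_i)\varphi_{d_i}(p_i)\ge\varphi_{d_i}(p_i)-MS_i$. Moreover, $\sum_iS_i\le M\sum_{i,c}u_{ic}$. Summing over $i$, using (4), and letting $\eta\to0$ proves (3). ∎

### Exact Limit of UDP and Doping

In the rest of this section, $d_v\ge3$, $d_c\ge d_v+2$, and $R=1-d_v/d_c$ is the design rate. We allow any set of at most $m$ bits to be the reliable ones. This covers every choice of parity bits, as well as the placement in [1]. Following [1], let

$$\bar\gamma=\frac{R}{(d_v-1)(d_c-d_v-1)}.$$

**Corollary 1.** *Consider graphs with VN degree $d_v$ and $m=(1-R)n$ CNs of bounded degree. Let at most $m$ bits see $\bar p$, and let the others see $p\ge\bar p$. Every sequence that decodes satisfies $\limsup p_{\rm avg}\le\bar\gamma$. If*

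$$3(d_c-d_v-1)\le(d_v-2)(d_v-1)^{d_v-3},\tag{5}$$

*then $\bar\gamma$ is the exact supremum, and it is the threshold of the doping setup of [1].*

*Proof.* Put $q=p_{\rm avg}/R$, which we may assume is positive. At least $Rn$ bits see $p$, so $p_i\le q$ for all $i$. Concavity gives $\varphi_{d_v}(p_i)\ge(p_i/q)\varphi_{d_v}(q)$. Theorem 1 then yields $R\varphi_{d_v}(q)\le1-R+o(1)$. The equation $R\varphi_{d_v}(q)=1-R$ has the solution $q_0=\bar\gamma/R$, which proves the bound.

Now let every CN have $d_v$ doped and $d_c-d_v$ noisy neighbors. Write $a=d_v-1$ and $r=d_c-d_v-1$, so that $q_0=1/(ar)$, and take $q<q_0$. If the current error probability is $x\le q$, then (1) gives $y\le rx\le1/a$. Hence

$$1-(1-y)^a\le ay-\binom a2y^2+\binom a3y^3\le ay-\frac{a(a-1)}3y^2.$$

By (5),

$$q_0[1-(1-y)^a]+y^a\le\frac yr-y^2\Big[\frac{a-1}{3r}-a^{2-a}\Big]\le x.$$

The next iterate is therefore at most $x-(q_0-q)[1-(1-y)^a]$. So the iterates decrease, and their limit is zero. ∎

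### UDP-Doping Threshold Gains

Condition (5) holds up to $d_c=22$ for $d_v=5$, and up to $d_c=173$ for $d_v=6$. Table I applies the ceiling to the codes of [1]. We do not claim that it is tight in the last four rows.

**Table I. Gallager A doping thresholds and the ceiling of Corollary 1**

| $(d_v,d_c)$ | Threshold in [1] | Ceiling |
|---|---|---|
| (5,10) | 0.0313 | 0.0313 |
| (5,15) | 0.0185 | 0.0185 |
| (4,15) | 0.0237 | 0.0244 |
| (4,30) | 0.0070 | 0.0116 |
| (3,10) | 0.0193 | 0.0583 |
| (3,15) | 0.0066 | 0.0364 |

## IV. BSC - ML Decoder

We now fix an arbitrary linear code. We choose its parity bits, compare conditional entropies at finite length, and then derive thresholds and gains.

### Choosing the Parity Bits

Let $\mathcal P$ be the convex hull of the indicator vectors of the information sets. The first lemma is a fractional form of Edmonds' base packing theorem [14].

**Lemma 1.** *Some $z\in\mathcal P$ has $z_i\le\rho(\mathcal C)$ for all $i$.*

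*Proof.* By the minimax theorem, it suffices to find, for each probability vector $w$, an information set $I$ with $\sum_{i\in I}w_i\le\rho(\mathcal C)$. Scan the bits by increasing weight, and keep each bit that the earlier ones do not determine. For $S=\{i:w_i>t\}$, exactly $k-\dim\mathcal C_S$ bits outside $S$ are kept. Thus $|I\cap S|=\dim\mathcal C_S\le\rho(\mathcal C)|S|$. Integrate over $t\ge0$. ∎

Fix $q$. Let $W_t$ be the channel that acts as BSC($q$) with probability $t$, is noiseless otherwise, and tells the receiver which case occurred. Let $F(z)$ be the conditional entropy of $X$ when bit $i$ is sent over $W_{z_i}$. Then $F$ is multilinear, and $F(\mathbf 1_I)=H_{\rm Dop}(I,q)$.

**Lemma 2.** *$F$ is nondecreasing. For each $z\in\mathcal P$ there is a random information set $I$, whose law does not depend on $q$, such that $\mathbb E\,H_{\rm Dop}(I,q)\le F(z)$.*

*Proof.* Let $Y$ be the output of BSC($q$) on all bits, so that $F(\mathbf 1_S)=H(X|Y,X_{S^c})$. For $i\notin S$,

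$$F(\mathbf 1_{S\cup\{i\}})-F(\mathbf 1_S)=H\big(X_i\,\big|\,Y,X_{(S\cup\{i\})^c}\big).$$

This is nonnegative and nondecreasing in $S$. Hence $\partial_iF\ge0$ and $\partial_i\partial_jF\ge0$. Since $\partial_i^2F=0$, the function $F$ is concave in every direction $e_j-e_i$.

We apply swap rounding [13]. Write $z=\sum_t\beta_t\mathbf 1_{I_t}$ as a convex combination with positive weights. Take $i\in I_1\setminus I_2$. By the symmetric exchange property of bases, there is $j\in I_2\setminus I_1$ for which $I_1-i+j$ and $I_2-j+i$ are both information sets. With probability $\beta_2/(\beta_1+\beta_2)$, replace $I_1$ by the first of these. Otherwise, replace $I_2$ by the second.

This moves $z$ along $e_j-e_i$ with mean displacement zero, so $\mathbb EF$ does not increase. Each step reduces $|I_1\setminus I_2|$. Merge the two sets when they coincide, and continue until one set remains. ∎

### Exchanging the Channels

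Let $\alpha_j=1/(2j(2j-1)\ln2)$. We use the standard expansion

$$h\Big(\frac{1-\theta}2\Big)=\sum_{j\ge1}\alpha_j(1-\theta^{2j}).$$

Suppose a bit $B$ with bias $\theta=\mathbb E(-1)^B$ is sent over BSC($p$). Its conditional entropy is $H(B)+h(p)$ minus the output entropy, which equals

$$\sum_{j\ge1}\alpha_j(1-\theta^{2j})\big(1-(1-2p)^{2j}\big).$$

Replacing BSC($p$) by $W_\rho$ therefore changes this entropy by

$$\Delta(\theta)=\sum_{j\ge1}\alpha_jD_j(1-\theta^{2j}),\qquad D_j=\rho(1-w^j)-(1-u^j),$$

where $u=(1-2p)^2$ and $w=(1-2q)^2$. The case $\delta=0$ of the next lemma is an instance of [9], [10].

**Lemma 3.** *Let $0<p<q\le1/2$ and $\rho,\delta\in[0,1]$ satisfy*

$$\rho h(q)-h(p)\le\delta\big[\rho q(1-q)-p(1-p)\big].\tag{6}$$

*Then $\Delta(\theta)\le\frac14\max\{D_1,0\}\,(1-\theta^2)(\delta-\theta^2)$ for all $\theta\in[-1,1]$.*

*Proof.* We have

$$\frac{1-w^j}{1-u^j}=\frac{1-w}{1-u}\cdot\frac{\sum_{t=0}^{j-1}u^t(w/u)^t}{\sum_{t=0}^{j-1}u^t},$$

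which strictly decreases in $j$ because $w<u$. Consequently,

$$D_j\le0\quad\Longrightarrow\quad D_{j'}<0\ \text{ for all }j'>j.\tag{7}$$

If $D_1\le0$, then $\Delta\le0$ and we are done. So assume $D_1>0$, and put $T_t=\sum_{j>t}\alpha_jD_j$. Then $\Delta(\pm1)=0$, and for $|\theta|<1$,

$$\Delta(\theta)=(1-\theta^2)\sum_{t\ge0}T_t\theta^{2t}.$$

Condition (6) says that $T_0\le\delta D_1/4$. Since $\alpha_1>1/2$, it follows that $T_1=T_0-\alpha_1D_1\le-D_1/4$.

Finally, $T_t\le0$ implies $T_{t+1}\le0$. This is immediate if $D_{t+1}\ge0$, and it follows from (7) otherwise. Dropping the terms with $t\ge2$ proves the lemma. ∎

To use a positive $\delta$, we must rule out that the other outputs act on a bit like an erasure channel. One short parity check suffices. The argument is in the spirit of the local modifications used for strict inequalities in percolation [15].

**Lemma 4.** *Let $0<p<q\le1/2$. Suppose bit $i$ lies in a parity check of weight at most $d_c$, and each other bit is sent over BSC($p$) or $W_\rho$. Let $Y_{\sim i}$ denote those outputs, and let $\theta=\mathbb E[(-1)^{X_i}|Y_{\sim i}]$. Then*

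$$\mathbb E[\theta^2(1-\theta^2)]\ge\delta_0\,\mathbb E[1-\theta^2],\qquad\delta_0=\big(p(1-2q)^2\big)^{d_c-1}.\tag{8}$$

*Proof.* Condition on which outputs are noiseless, on their values, and on all outputs outside the check. It suffices to prove (8) under each such conditioning.

Let $N$ be the set of the $r\le d_c-1$ noisy bits of the check other than $i$. Then $X_i$ equals $\sum_{j\in N}X_j$ plus a known constant, modulo two. The noise bits on $N$ remain independent of each other and of $X$, with probabilities $p_j\in\{p,q\}$. If $r=0$, then $\theta^2=1$ and both sides vanish. Otherwise,

$$\Big|\mathbb E\big[\theta\,(-1)^{\sum_{j\in N}Y_j}\big]\Big|=\prod_{j\in N}(1-2p_j)\ge(1-2q)^r.$$

So some $y\in\{0,1\}^N$ has $|\theta(y)|\ge(1-2q)^r$.

Let $A_b=\Pr(X_i=b)$ and $a_b=\Pr(X_i=b,Y_N=y)$. Every input produces $y$ with probability at least $p^r$, so $a_b\ge p^rA_b$. The function $a_0a_1/(a_0+a_1)$ is nondecreasing in both arguments. Hence

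$$\Pr(Y_N=y)\big(1-\theta(y)^2\big)=\frac{4a_0a_1}{a_0+a_1}\ge4p^rA_0A_1=p^r\big(1-(\mathbb E\theta)^2\big)\ge p^r\,\mathbb E[1-\theta^2].$$

The contribution of this one $y$ proves (8). ∎

**Theorem 2.** *Every binary linear code $\mathcal C$ has a random information set $I$, with law depending only on $\mathcal C$, such that*

$$\mathbb E\,H_{\rm Dop}(I,q)\le H_{\rm UNF}(p)\tag{9}$$

*whenever $0<p<q\le1/2$, $\rho(\mathcal C)\le\rho\le1$, and $\rho h(q)\le h(p)$. If every bit lies in a check of weight at most $d_c$, the last condition can be replaced by (6) with $\delta=\delta_0$.*

*Proof.* Start from the uniform setup and replace the channels by $W_\rho$ one at a time. In the identity

$$H(X|Y)=H(X_i|Y_{\sim i},Y_i)+H(X|X_i,Y_{\sim i}),$$

the last term does not depend on channel $i$. Replacing that channel therefore changes $H(X|Y)$ by $\mathbb E\Delta(\theta)$, where $\theta=\mathbb E[(-1)^{X_i}|Y_{\sim i}]$.

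This change is nonpositive by Lemma 3 when $\delta=0$, and by Lemmas 3 and 4 when $\delta=\delta_0$. Thus $F(\rho\mathbf 1)\le H_{\rm UNF}(p)$. With $z$ from Lemma 1, Lemma 2 gives $\mathbb E\,H_{\rm Dop}(I,q)\le F(z)\le F(\rho\mathbf 1)$. ∎

### Exact Worst-Case Threshold for Doping

Passing from block error to entropy by Fano's inequality loses a factor of $n$. We avoid this loss with the steepness argument of Grimmett and Piza [16].

**Lemma 5.** *For any sequence of binary linear codes and $0<p<p^*$, we have $H_{\rm UNF}(p)\to0$.*

*Proof.* Fix $p_1\in(p,p^*)$, and put $\lambda=p_1/(1-p_1)$ and $L=2\ln(1/\lambda)$. Let $Z$ be the error vector, with law $\Pr_s$ on BSC($s$). Define

$$J(\zeta)=-\ln\Pr\nolimits_{p_1}(Z=\zeta\mid Z\in\zeta+\mathcal C)=\ln\sum_{c\in\mathcal C}\lambda^{|c|-2|c\cap\zeta|}\ \ge0.$$

Changing an entry of $\zeta$ from $0$ to $1$ raises $J$ by an amount in $[0,L]$.

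If $P_e$ is the block error probability at $p_1$, then $\mathbb E_{p_1}e^{-J}\ge(1-P_e)^2\to1$. By monotonicity, $\Pr_s(J>t)\to0$ for every $t>0$, uniformly in $s\le p_1$. In particular, $\Pr_s(J\le1)\ge1/2$ for all large $n$.

Let $t\ge1$ and $A=\{J>t\}$. Both $\mathbf 1_A$ and $|Z|-\min\{J,t\}/L$ are nondecreasing in $Z$. Harris' inequality gives, for $0<s\le p_1$,

$$\frac{d}{ds}\Pr\nolimits_s(A)=\frac{{\rm Cov}_s(|Z|,\mathbf 1_A)}{s(1-s)}\ge\frac4L\Pr\nolimits_s(A)\,\mathbb E_s(t-J)_+\ge\frac{2(t-1)}L\Pr\nolimits_s(A).$$

Hence $\Pr_p(J>t)\le e^{-2(p_1-p)(t-1)/L}$, and dominated convergence yields $\mathbb E_pJ\to0$.

Finally, $H_{\rm UNF}(p)$ is the entropy of $Z$ given its coset. Entropy is at most cross-entropy, so $H_{\rm UNF}(p)\le\mathbb E_pJ/\ln2$. ∎

**Theorem 3.** *Consider a sequence of binary linear codes $\mathcal C_n$ with rates tending to $R>0$ and ML threshold $p^*>0$. Let $\rho=\limsup\rho(\mathcal C_n)$.*

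*(a) We have $\rho\le1-h(p^*)$, and there are information sets for which*

$$h(q^*)\ \ge\ \min\Big\{1,\frac{h(p^*)}{\rho}\Big\}\ \ge\ \min\Big\{1,\frac{h(p^*)}{1-h(p^*)}\Big\}.\tag{10}$$

*(b) For every $p^*\in(0,1/2)$ and $0<R\le1-h(p^*)$, there is such a sequence whose best information sets give equality throughout (10).*

*(c) If every bit lies in a check of weight at most a constant $d_c$, and $h(p^*)<\rho$, there are information sets with $\rho h(q^*)>h(p^*)$.*

*Proof.* (a) Given $X_{S^c}$, the codeword is uniform on a coset of $\mathcal C_S$. Hence, for every nonempty $S$,

$$\dim\mathcal C_S-|S|(1-h(p))\le H(X|Y,X_{S^c})\le H_{\rm UNF}(p).$$

Lemma 5 now gives $\rho\le1-h(p^*)$. In particular, $\rho<1$ and $p^*<1/2$.

Define $q_0\in(p^*,1/2]$ by $h(q_0)=\min\{1,h(p^*)/\rho\}$. Call $q>p^*$ *admissible* if (6) holds strictly at $(p^*,q,\rho)$, with a value of $\delta$ allowed by Theorem 2. By continuity, (6) then also holds for some $p<p^*$ and a slightly larger $\rho$. Theorem 2 and Lemma 5 give $\mathbb E\,H_{\rm Dop}(I,q)\to0$.

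Every $q\in(p^*,q_0)$ is admissible with $\delta=0$. Let $q_n\uparrow q_0$ slowly enough that $\mathbb E\,H_{\rm Dop}(I,q_n)\to0$, and fix sets $I_n$ that do at least as well as this mean. Since $H_{\rm Dop}$ is nondecreasing in $q$, these sets have $q^*\ge q_0$.

(b) Put $C=1-h(p^*)$. By the coding theorem for linear codes, there are codes of length $n_1=\lfloor nR/C-\sqrt n\rfloor$, dimension $k_1\sim Cn_1$, and threshold $p^*$. Take the direct sum with a repetition code of length $n-n_1$. The result has rate tending to $R$ and threshold $p^*$.

Every information set has exactly $k_1$ positions in the first block. Reliable decoding of that block requires

$$k_1(1-o(1))\le(n_1-k_1)+k_1(1-h(q)).$$

Thus $h(q^*)\le(1-C)/C$ for every choice of information sets, which matches (10).

(c) Here $q_0<1/2$. At $(p^*,q_0,\rho)$ we therefore have $\delta_0>0$ and $\sum_j\alpha_jD_j=\rho h(q_0)-h(p^*)=0$. By (7), this forces $D_1>0$. The left side of (6) is then zero, while its right side $\delta_0D_1/4$ is positive. By continuity, some $q>q_0$ is admissible, and we choose sets that do at least as well as the mean at this $q$. ∎

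### UDP Threshold Gains

The bound (10) is strongest when the peak rate equals the rate.

**Corollary 2.** *In Theorem 3, suppose $\rho=R\ge1/2$. Then suitable parity bits give*

$$Rh(q^*)\ge h(p^*)\qquad\text{and}\qquad Rq^*>p^*.$$

*If also $R>1/2$ and every bit lies in a check of bounded weight, the first inequality can be made strict.*

*Proof.* We have $h(p^*)\le1-R\le R$, with the last inequality strict if $R>1/2$. So $Rh(q_0)=h(p^*)$, and Theorem 3 gives both claims about $Rh(q^*)$. Since $h(t)/t$ is strictly decreasing and $q_0>p^*$,

$$\frac{Rq_0}{p^*}=\frac{h(p^*)/p^*}{h(q_0)/q_0}>1.\qquad∎$$

At threshold, the average channel capacity is $1-h(p^*)$ in the uniform setup and $1-Rh(q^*)$ under doping. The strict inequality thus says that these LDPC codes move closer to capacity.

The condition $\rho=R$ holds for capacity-achieving sequences by Theorem 3(a). It also holds in two further cases.

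**Proposition 1.** *A code with a transitive permutation group has $\rho(\mathcal C)=k/n$. For the random $(d_v,d_c)$-regular ensemble with $3\le d_v<d_c$, we have $\rho(\mathcal C)-k/n\to0$ in probability.*

*Proof.* Every information set meets $S$ in at least $\dim\mathcal C_S$ positions. Therefore

$$\dim\mathcal C_S\le\sum_{i\in S}z_i\qquad\text{for all }z\in\mathcal P.\tag{11}$$

For a transitive code, averaging one information set over the group gives $z=(k/n)\mathbf 1$.

For the ensemble, scan the bits in uniformly random order and keep each bit that the earlier ones do not determine. Bit $i$ is kept with probability $z_i=\int_0^1g_i(\epsilon)\,d\epsilon$. Here $g_i(\epsilon)$ is the probability that the other bits, each erased with probability $\epsilon$, fail to determine bit $i$.

We use the Maxwell construction for regular ensembles [17], [3, Ch. 3]. It states that, away from one threshold value of $\epsilon$, the ensemble average of $g_i(\epsilon)$ converges to a function $g(\epsilon)$. This function is zero below the threshold and equals the limiting extrinsic BP erasure probability above it.

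Below the threshold, $g_i\ge0=g$. Above it, for each fixed $l$, all but $o(n)$ bits have tree neighborhoods for $l$ iterations. For these bits, $g_i$ is at most the $l$-iteration BP value, which tends to $g$ as $l\to\infty$. In either case, the one-sided bound and the convergence of the mean give $\mathbb E\frac1n\sum_i|g_i(\epsilon)-g(\epsilon)|\to0$.

Integrating over $\epsilon$ and using $\sum_iz_i=k$ gives $\sum_i|z_i-k/n|=o(n)$ in probability. By (11), $\dim\mathcal C_S\le(k/n)|S|+o(n)$ for all $S$ simultaneously. The minimum distance is linear in $n$ with high probability [2], [3], so $\dim\mathcal C_S=0$ unless $|S|=\Omega(n)$. ∎

Table II lists the gains for capacity-achieving sequences. They are exact for every such sequence, by Theorem 3(a) and the capacity bound in the proof of Theorem 3(b).

**Table II. Best ML doping gain of capacity-achieving linear codes**

| Rate | $p^*$ | $q^*$ | $Rq^*$ | Gain |
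|---|---|---|---|---|
| 1/2 | 0.1100 | 0.5000 | 0.2500 | 127% |
| 3/5 | 0.0794 | 0.1740 | 0.1044 | 31% |
| 2/3 | 0.0615 | 0.1100 | 0.0734 | 19% |
| 3/4 | 0.0417 | 0.0615 | 0.0461 | 11% |

### Doping Versus UDP

The numerical results of [1] favor doping over UDP with $\bar p>0$. Under ML decoding there is an entropy counterpart at equal average capacity, provided the parity bits may be chosen again.

**Corollary 3.** *Let $\rho(\mathcal C)=R<1$. Consider UDP with any information set $I_0$ and $0<\bar p\le p$. If $q\le1/2$ satisfies $Rh(q)=Rh(p)+(1-R)h(\bar p)$, then some information set $I$ has $H_{\rm Dop}(I,q)$ at most the conditional entropy of this UDP setup.*

*Proof.* The vector in Lemma 1 has sum $k$, so it equals $R\mathbf 1$. Put $t=h(\bar p)/(Rh(q))\le1$ and $z=(1-t)\mathbf 1_{I_0}+tR\mathbf 1\in\mathcal P$. Then $p_i<q$ and $z_ih(q)=h(p_i)$ for every bit. Replace channel $i$ by $W_{z_i}$ as in Theorem 2, using Lemma 3 with $\delta=0$. Then apply Lemma 2. ∎

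## V. Conclusion

We studied reliable parity bits without prescribing their placement. Under Gallager A DE and condition (5), the doping threshold of [1] is optimal among bounded-degree graphs of the same column weight and design rate. Under ML decoding, we found the exact doping threshold that a linear code's rate and uniform threshold guarantee. For LDPC codes of rate above $1/2$ whose peak rate equals their rate, suitable parity bits strictly reduce the gap to capacity. As in [1], we do not charge for the mechanism that protects those bits. We have not determined the corresponding limits for the 3-level and BP decoders.
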